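# Subjective priors and the quantile method for non-convex preferences in complete market models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the maximization of $I(U(X))$ in a complete market. Here $U$ is a bounded utility function, and $I$ is an increasing functional over an atomless probability space that is uniformly continuous in probability on bounded sets. We do not assume that $I$ is concave. We determine when the two classical reductions of this problem are available for every equivalent pricing measure.

First, one prior reproduces the optimal values for all concave $U$ if and only if $I$ is the Choquet integral of a capacity satisfying a transfer inequality. This inequality is strictly weaker than the Huber-Strassen condition. Second, let $I$ be strictly increasing and admit non-concave $U$. Then the quantile method applies, up to an arbitrarily small error, if and only if $I$ depends only on distributions under a capacity with an exchange property. Both reductions yield exact optimal payoffs in a dense set of markets. On a Brownian filtration, the only time-consistent preferences in the second class are expected utilities.

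## 1 Introduction

In a complete market, the optimal terminal wealth of a risk-averse expected utility maximizer is a decreasing function of the state price density. Much of the theory of optimal investment beyond expected utility rests on substitutes for this fact. Most of the preferences in use have the form

$$X\longmapsto I(U(X)),\tag{1}$$

where $U$ is a utility function and the increasing functional $I$ describes the attitude towards uncertainty. Examples are the robust functionals $I(Z)=\inf_{Q\in\mathcal Q}E_Q[Z]$ of Gilboa and Schmeidler [7], Choquet integrals [22], and smooth ambiguity functionals [12]. The last two need not be concave.

Two reductions of the investment problem are known. The first replaces $I$ by an expectation. Schied [21] showed that a robust investor acts as an expected utility maximizer, with a prior that does not depend on $U$, whenever $\mathcal Q$ contains a least favorable measure equivalent to the pricing measure. Huber and Strassen [10] provide such measures for cores of 2-alternating capacities, and Lembcke [14] proved a converse. Xia and Zhou [24] and Xu [25] found a similar reduction for rank-dependent utility with non-convex probability weighting, although such preferences have no worst-case representation.

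The second reduction is the quantile method, in which one optimizes only over decreasing functions of one random variable. For law-invariant preferences it goes back to Dybvig [6] and was developed in [20], [3], [11], [9]. Bernard et al. [2] extended it to robust preferences, assuming a least favorable measure with a continuously distributed likelihood ratio.

This paper gives necessary and sufficient conditions for each reduction to be available in all markets. We work on an atomless space, with bounded utilities and a continuity assumption on $I$, but without any convexity. The conditions concern the capacity $v(A)=I(1_A)$. Move a part $C$ of $B\setminus A$ from $B$ to $A$. Up to randomization, the first reduction holds exactly for the Choquet integrals for which $C$ can always be chosen with

$$v(A\cup C)\ge v(B),\qquad v(A\cup C)+v(B\setminus C)\ge v(A)+v(B).\tag{2}$$

The Huber-Strassen condition is the case $C=B\setminus A$. For a weighted probability, one chooses $C$ so that the two events trade their probabilities. The two known cases thus have a common source, and there are many others.

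For strictly increasing $I$ and utilities of arbitrary shape, the quantile method requires that two events can always trade their capacities in this way. It also forces $I$ to depend only on distributions under $v$. This property is the cumulative dominance axiom of Sarin and Wakker [18], studied for risk measures by Grigorova [8]. We show that, together with time consistency in continuous time, it implies expected utility. For strictly increasing continuous functionals, this unifies results of Kupper and Schachermayer [13] and Delbaen [5].

Some of our arguments have relatives elsewhere. Inequalities like (2) appear in Quah's work on normal demand [17]. The derivation of an exchange inequality from conjugate functions follows an idea of Murota [16]. Our comparison of cost functions is a variant of the recovery of preferences from demand; see Mas-Colell [15].

Section 2 states the results, Section 3 discusses examples, and Section 4 contains the proofs.

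## 2 Main results

Let $(\Omega,\mathcal F,P)$ be atomless. Relations between events or random variables hold $P$-a.s., and "increasing" is meant in the weak sense.

A *market* is a probability measure $\widehat P\approx P$. In a complete model with constant bond and martingale measure $\widehat P$, capital $x$ finances exactly the payoffs $X\ge0$ with $\widehat E[X]\le x$. On Wiener space, every $\widehat P\approx P$ arises from such a model. We give the set of markets the total variation metric. A *utility function* is a bounded, continuous, increasing function $U:[0,\infty)\to\mathbb R$.

The following assumption is in force throughout.

**Assumption 2.1** *The functional $I:L^\infty\to\mathbb R$ is increasing, with $I(0)=0$ and $I(1)=1$. If $(Z_n)$ and $(Z_n')$ are uniformly bounded and $Z_n-Z_n'\to0$ in probability, then $I(Z_n)-I(Z_n')\to0$.*

A robust functional satisfies it if the densities of $\mathcal Q$ are uniformly integrable. So does the Choquet integral of a capacity that is uniformly continuous for the metric $P[A\triangle B]$. We call $I$ *strictly increasing* if $Z\le Z'$ and $Z\ne Z'$ imply $I(Z)<I(Z')$.

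In a given market, the value function is

$$u(U,x)=\sup\{I(U(X)) : X\ge0,\ \widehat E[X]\le x\},\qquad x>0.\tag{3}$$

We write $u_Q(U,x)$ when $I$ is replaced by $E_Q$. We put $v(A)=I(1_A)$ and denote the Choquet integral by $\int Z\,dv$.

Let $\mathcal Z$ be the set of $[0,1]$-valued random variables, regarded as randomized events. A bounded, continuous, increasing set function $w$ has two natural extensions to $\mathcal Z$:

$$\tilde w(Z)=\lim_{\delta\downarrow0}\ \sup\ \sum_i\alpha_iw(A_i),\qquad \bar w(Z)=\lim_{\delta\downarrow0}\ \sup\ \min_iw(A_i).$$

The suprema run over all finite convex combinations with $E|\sum_i\alpha_i1_{A_i}-Z|<\delta$. Both extensions are increasing and upper semicontinuous, and both equal $w(A)$ at $1_A$. The first is concave, the second is quasi-concave, and $\bar w\le\tilde w$.

**Definition 2.2** *A transfer from $B$ to $A$ is a $Z\in\mathcal Z$ with $Z\le1_{B\setminus A}$. The capacity $v$ satisfies the **transfer inequality** if for all $A,B$ there is a transfer with*

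$$\tilde v(1_A+Z)\ge v(B),\qquad \tilde v(1_A+Z)+\tilde v(1_B-Z)\ge v(A)+v(B).\tag{4}$$

*It has the **exchange property** if, whenever $v(A)\le v(B)$, there is a transfer with*

$$\bar v(1_A+Z)\ge v(B),\qquad \bar v(1_B-Z)\ge v(A).\tag{5}$$

The exchange property implies the transfer inequality.

**Definition 2.3** *A probability measure $Q_0\ll P$ is a **subjective prior** for a market if $u(U,x)=u_{Q_0}(U,x)$ for all concave utility functions $U$ and all $x>0$.*

**Theorem 2.4** *The following conditions are equivalent.*

(a) *Every market has a subjective prior.*

(b) *Every market in a dense set has a subjective prior $Q_0$ such that $I(Z)=E_{Q_0}[Z]$ whenever $Z$ is a bounded increasing function of $dQ_0/d\widehat P$.*

(c) *$I(Z)=\int Z\,dv$ for all $Z$, and $v$ satisfies the transfer inequality.*

In the markets of (b), the usual solution of the expected utility problem under $Q_0$ also solves (3).

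If $I$ is concave, then (c) says that $I$ is the Choquet integral of a supermodular capacity. Equivalently, $I$ is the robust functional of the core of the 2-alternating capacity $1-v(A^c)$. Without concavity the class is much larger; see Section 3.1.

We now admit utility functions of any shape. Given a market, a *ranking* is a random variable $\pi$ that is uniform on $(0,1)$ under $\widehat P$. Let $f_Z$ be the decreasing function on $(0,1)$ whose law under Lebesgue measure is the $\widehat P$-law of $Z$. Thus $f_Z(\pi)$ is the rearrangement of $Z$ along $\pi$, and it has the same price as $Z$.

We say that $I$ satisfies *cumulative dominance* if

$$v(Z>t)\le v(Z'>t)\ \text{ for all }t\quad\Longrightarrow\quad I(Z)\le I(Z').$$

**Theorem 2.5** *For strictly increasing $I$, the following conditions are equivalent.*

(a) *In every market and for every $\varepsilon>0$, any two problems (3), with data $(U_1,x_1)$ and $(U_2,x_2)$, have $\varepsilon$-optimal payoffs that are comonotone.*

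(b) *In every market and for every $\varepsilon>0$, there is a ranking $\pi$ with $I(f_Z(\pi))\ge I(Z)-\varepsilon$ whenever $|Z|\le1/\varepsilon$.*

(c) *Every market in a dense set has a ranking $\pi$ with $I(f_Z(\pi))\ge I(Z)$ for all $Z\in L^\infty$.*

(d) *$I$ satisfies cumulative dominance, and $v$ has the exchange property.*

For strictly increasing $I$, fix a $(0,1)$-valued random variable $Y$ with $v(Y<s)=s$ for $0\le s\le 1$. One can take $Y=\kappa(\xi)$, where $\xi$ is uniform and $\kappa(s)=v(\xi<s)$. For a compactly supported law $\nu$ with quantile function $q_\nu$, put $J(\nu)=I(q_\nu(1-Y))$. Finally, define the continuous function

$$\beta(s)=\sup\{v(A):\widehat P[A]\le s\},\qquad 0\le s\le1.\tag{6}$$

Under the conditions of Theorem 2.5, the market enters (3) only through $\beta$.

**Corollary 2.6** *Suppose that $I$ is strictly increasing and satisfies the conditions of Theorem 2.5. Then in every market*

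$$u(U,x)=\max\Big\{J\big(\text{law of }U\circ f\text{ under }d\beta\big) : f\ge0\text{ decreasing},\ \int_0^1f(s)\,ds\le x\Big\}.$$

*In the markets of (c), the payoff $f(\pi)$ solves (3) for every maximizer $f$.*

For the last result, let $(\mathcal F_t)_{0<t<T}$ be a filtration generating $\mathcal F$. Assume that each $\mathcal F_t$ is atomless and independent of some uniform random variable, as is the case for a Brownian filtration. We call $I$ *time-consistent* if for all $t$ and $Z$ there is $I_t(Z)\in L^\infty(\mathcal F_t)$ with

$$I(Z1_G+V1_{G^c})=I(I_t(Z)1_G+V1_{G^c})\qquad\text{for all }G\in\mathcal F_t,\ V\in L^\infty.\tag{7}$$

**Theorem 2.7** *Suppose that $I$ is strictly increasing, time-consistent, and satisfies cumulative dominance. Then there are a probability measure $R\approx P$ and a continuous, strictly increasing function $g$ such that*

$$I(Z)=I\big(g^{-1}(E_R[g(Z)])\big)\qquad\text{for all }Z\in L^\infty.$$

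*In particular, a strictly increasing, time-consistent $I$ satisfies the conditions of Theorem 2.5 if and only if it represents expected utility preferences.*

Theorems 2.4 and 2.5 concern all markets at once. A functional that fails their conditions may still admit a reduction in a particular market, as in the Black-Scholes example of [21]. We also do not assert that (3) is attained in every market.

## 3 Examples

### 3.1 Capacities that admit transfers

In the following examples the transfer is an indicator $1_C$, so that (4) reduces to (2).

**Example 3.1** A supermodular $v$ satisfies (2) with $C=B\setminus A$. Next let $v=\psi\circ P$ for a continuous, strictly increasing $\psi$ with $\psi(0)=0$ and $\psi(1)=1$. Then (5) holds for any $C\subset B\setminus A$ with $P[C]=P[B]-P[A]$.

Condition (2) is preserved under convex combinations of capacities that live on disjoint events. It is also preserved under convex increasing distortions, because it says that the new pair of values weakly majorizes the old one. Hence a subjective prior exists, for instance, for an investor who uses a Huber-Strassen class on one event and an inverse-S weighting on its complement. ◇

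**Example 3.2 (Conditional probability weighting)** Let $P$ be Lebesgue measure on the unit square, let $|A_y|$ be the length of the section of $A$ at $y$, and let $\psi$ be as above. Put

$$v(A)=\int_0^1\psi(|A_y|)\,dy.$$

The investor trusts the law of the first coordinate and distorts conditional probabilities. Baudoin's weak information [1] corresponds to the discontinuous limit $\psi=1_{\{1\}}$.

This capacity has the exchange property. Let $v(A)\le v(B)$, choose $C\subset B\setminus A$ with $|C_y|=(|B_y|-|A_y|)^+$, and put $C^t=C\cap\{y\le t\}$. Moving $C^t$ swaps the lengths of some sections, so $v(A\cup C^t)+v(B\setminus C^t)$ does not depend on $t$. The first term increases continuously from $v(A)$ to at least $v(B)$. Hence (5) holds for some $t$, and both Theorems 2.4 and 2.5 apply to $\int Z\,dv$.

If $\psi$ is not convex, then $\kappa\circ v$ is not supermodular for any continuous, strictly increasing $\kappa$. Indeed, there are $r$, $h>0$ and $\rho<2$ with

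$$\psi(r+2h)-\psi(r)=\rho\,(\psi(r+h)-\psi(r)).$$

Take $A$ and $B$ equal outside a thin strip. Inside the strip, give them sections of length $r+h$ that overlap in length $r$. Supermodularity would yield $\kappa(a)+\kappa(a+\rho t)\ge2\kappa(a+t)$ for all $a\in[\frac13,\frac23]$ and small $t>0$. Integrating over $a$, dividing by $t$ and letting $t\downarrow0$ gives $\rho\ge2$, a contradiction. ◇

### 3.2 A Huber-Strassen class without a common ranking

**Example 3.3** Let $P[G]=\frac12$ and $v(A)=\frac12(P[A|G]^2+P[A|G^c]^2)$. This capacity is supermodular, so $\int Z\,dv$ is a robust functional covered by [21].

Take $G_1\subset G$ with $P[G_1|G]=\frac14$. Let $d\widehat P/dP$ be proportional to $2$, $10$ and $3$ on $G_1$, $G\setminus G_1$ and $G^c$. Then (6) amounts to maximizing $(r+s)^2+t^2$ over $[0,\frac14]\times[0,\frac34]\times[0,1]$ under a bound on $2r+10s+3t$.

A check of the vertices shows that $G_1$ is the unique solution for the bound $\frac12$, and $G^c$ for the bound $3$. These events are disjoint, so Theorem 2.5(b) fails. Thus neither the least favorable likelihood ratio nor any other random variable serves all non-concave utilities. ◇

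### 3.3 Uncertain drift and smooth ambiguity

Let $\mathcal Q$ consist of the measures on Wiener space whose Girsanov kernels take values in a given compact convex set. The robust functional is strictly increasing and time-consistent [4]. It commutes with translations and dilations, which forces the function $g$ in Theorem 2.7 to be affine. So the quantile method applies in all markets only if $\mathcal Q$ is a singleton.

A similar collapse occurs for smooth ambiguity functionals $\int\phi(E_Q[Z])\,\mu(dQ)$ with $\phi$ continuous and strictly increasing. It also occurs for mixtures of the infimum and supremum of $E_Q[Z]$ over a set that is compact in total variation. If all priors are equivalent to $P$, both classes are covered, after normalization, by the next result.

**Proposition 3.4** *Let $I$ be strictly increasing and sequentially weak\* continuous. If $I$ satisfies cumulative dominance, then $I(Z)=I(E_R[Z])$ for some $R\approx P$.*

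**Proof:** After an increasing transformation, $I(c)=c$ for constants $c$. Let $(\xi_n)$ be independent and uniform. For simple $W\in\mathcal Z$ we have $1_{\{\xi_n<W\}}\to W$ weak\*. In particular, $v(\xi_n<s)\to s$.

For simple $Z$, let $Z_n$ be the decreasing function of $\xi_n$ with $v(Z_n>t)=v(Z>t)$ for all $t$. Then $I(Z_n)=I(Z)$, and $Z_n$ converges weak\* to the constant $\int Z\,dv$. So $I$ is a Choquet integral.

For simple $W\le W'$ in $\mathcal Z$, the indicators of $\{\xi_n<W\}$ and $\{\xi_n<W'\}$ are comonotone. Passing to the limit gives $I(W+W')=I(W)+I(W')$. By translation, scaling and continuity, $I$ is linear. Assumption 2.1 and strict monotonicity give $I=E_R$ with $R\approx P$. □

## 4 Proofs of the main results

Let $\mathcal M$ be the cone of finite measures equivalent to $P$, and write $p(Z)=\int Z\,dp$. The set $\mathcal Z$ is compact and sequentially compact in the weak topology of $L^2$. In this topology $\tilde w$ and $\bar w$ are upper semicontinuous, and $Z\mapsto p(Z)$ is continuous for every finite $p\ll P$. Two events or random variables are *comparable* if one dominates the other.

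For levels $z_0<\dots<z_n$ and a chain $\mathbf A=(A_1\supset\dots\supset A_n)$, put

$$Z_{\mathbf A}=z_0+\sum_{i=1}^n(z_i-z_{i-1})1_{A_i},\qquad A_0=\Omega,\quad A_{n+1}=\emptyset.$$

### 4.1 Ordered maximizers

Call $F:\mathcal Z\to[-\infty,\infty)$ *admissible* if it is increasing, concave and upper semicontinuous, and if its domain $\{F>-\infty\}$ is a nonempty closed set on which $F$ is bounded. For finite $p\ll P$ put

$$F^*(p)=\max_{Z\in\mathcal Z}\,(F(Z)-p(Z)).$$

We call a solution a *$p$-maximizer* of $F$.

**Lemma 4.1** *Let $F$ and $G$ be admissible.*

(a) *Suppose that for every $p\in\mathcal M$ there are $p$-maximizers with $Z_F\le Z_G$. Then for all $A,B$ there is a transfer $Z$ with*
$$F(1_B-Z)+G(1_A+Z)\ge F(1_A)+G(1_B).$$

(b) *Suppose that $F$ and $G$ vanish on their domains $\mathcal K$ and $\mathcal L$, and that for every $p\in\mathcal M$ they have comparable $p$-maximizers. Then there are no events $A,B$ with $1_A\in\mathcal K\setminus\mathcal L$ and $1_B\in\mathcal L\setminus\mathcal K$.*

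**Proof:** The functions $F^*$ and $G^*$ are convex and Lipschitz in total variation. Wherever $t\mapsto F^*(p+tq)$ is differentiable, its derivative is $-q(Z_F)$ for every $(p+tq)$-maximizer $Z_F$. So $\Delta=F^*-G^*$ satisfies

$$\frac{d}{dt}\Delta(p+tq)=q(Z_G-Z_F)\quad\text{for a.e. }t>0.\tag{8}$$

(a) By (8) and continuity, $\Delta$ is increasing on the finite measures $p\ll P$. We may assume that $c=F(1_A)+G(1_B)$ is finite. For a finite measure $h\ll P$ concentrated on $D=B\setminus A$, put

$$p_k=h+kP|_{(A\cup B)^c},\qquad p_k'=h+kP|_{B^c}.$$

Since $p_k\le p_k'$,

$$F^*(p_k')+G^*(p_k)\ge F^*(p_k)+G^*(p_k')\ge c-h(D).$$

Take maximizers for the two terms on the left, and let $(V,W)$ be a weak cluster point as $k\to\infty$. Then $V\le1_B$, $W\le1_{A\cup B}$, and

$$F(V)+G(W)+h(1-V-W)\ge c.$$

The pairs in the domains with $V\le1_B$ and $W\le1_{A\cup B}$ form a compact convex set. By the minimax theorem, one such pair satisfies the last inequality for all $h$. Hence $V+W\le1$ on $D$, and $F(V)+G(W)\ge c$. With $Z=W1_D$ we have $V\le1_B-Z$ and $W\le1_A+Z$, and the claim follows by monotonicity.

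(b) Here $\Delta(p+tq)=(p+tq)(Z_G-Z_F)$. For $p\in\mathcal M$ we can choose $Z_G-Z_F$ of one sign, so (8) shows that $t\mapsto\Delta(p+tq)^2$ is increasing. By continuity this holds for all finite $p,q\ll P$. Consequently, if $\Delta(p)\ne0$, then $\Delta(p+q)$ has the sign of $\Delta(p)$.

If $A$ and $B$ existed, then $p=P|_{A^c}$ and $q=P|_{B^c}$ would give $\Delta(p)>0>\Delta(q)$. So $\Delta(p+q)$ would be both positive and negative. □

The next lemma is an elementary variant of Stegall's variational principle [23].

**Lemma 4.2** *Let $F_1,F_2,\dots:\mathcal F\to[-\infty,\infty)$ each be bounded above and not identically $-\infty$. For all $p$ in a dense subset of $\mathcal M$ and for each $j$, all maximizing sequences of $A\mapsto F_j(A)-p(A)$ converge in measure to one event.*

**Proof:** The cone $\mathcal M$ is a $G_\delta$ in $L^1_+$, hence a Baire space. Let $O_{j,k}$ be the set of $p$ such that, for some $\delta>0$, the $\delta$-optimal events for $F_j-p$ have diameter at most $1/k$ in the metric $P[A\triangle B]$. This set is open.

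To see that it is dense, fix $p$ and $\eta\in(0,1)$. Let $A$ be $\delta$-optimal for $p$, and put $p'=p+\eta(p|_{A^c}-p|_A)$. Then

$$p'(A')-p'(A)=p(A')-p(A)+\eta\,p(A\triangle A').$$

So every $\delta$-optimal $A'$ for $p'$ satisfies $p(A\triangle A')\le2\delta/\eta$, and $p'\in O_{j,k}$ for small $\delta$. Now take $\bigcap_{j,k}O_{j,k}$. □

We also use the standard fact that, on an atomless space, every countable chain of events consists of sets $\{\pi<s\}$ for one ranking $\pi$.

### 4.2 Proof of Theorem 2.4

**Each of (a) and (b) implies (c).** Put $\Pi(p)=\sup_{Z\in\mathcal Z}(I(Z)-p(Z))$. Take levels $z_0<\dots<z_n$ and weights $0<\lambda_1\le\dots\le\lambda_n$. Let $\phi$ be the continuous function on $[z_0,z_n]$ with $\phi(z_0)=0$ and slope $\lambda_i$ on $(z_{i-1},z_i)$. We claim that, for all $p\in\mathcal M$,

$$\sup_{z_0\le Z\le z_n}\big(I(Z)-p(\phi(Z))\big)=z_0+\sum_i(z_i-z_{i-1})\,\Pi(\lambda_ip).\tag{9}$$

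Both sides are continuous in $p$. So we may assume that $p=y\widehat P$ for a market with a subjective prior $Q_0$.

The left side equals $\sup_x(u(U,x)-yx)$ for the concave utility function $U=\phi^{-1}$, extended by the constant $z_n$. It is therefore unchanged when $I$ is replaced by $E_{Q_0}$. The case $n=1$, $z_0=0$, $z_1=1$ shows the same for $\Pi(\lambda_ip)$. For $E_{Q_0}$, identity (9) holds because the sets $\{dQ_0/dp>\lambda_i\}$ are nested. This proves the claim.

Given a chain $\mathbf A$ and $\eta\in(0,1)$, choose

$$dp=\eta^{2\sum_i1_{A_i}}\,dP,\qquad \lambda_i=\eta^{1-2i}.$$

Then $\lambda_ip\le\eta P$ on $A_i$, and $\lambda_ip\ge P/\eta$ off $A_i$. Thus $p(\phi(Z_{\mathbf A}))=O(\eta)$, and every nearly optimal $Z$ in (9) satisfies $E[(Z-Z_{\mathbf A})^+]=O(\eta)$. So the left side tends to $I(Z_{\mathbf A})$ as $\eta\downarrow0$. In the same way, $\Pi(\lambda_ip)\to v(A_i)$. Hence $I(Z)=\int Z\,dv$ for simple $Z$, and by continuity for all $Z$.

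It follows that $\Pi(p)=\sup_A(v(A)-p(A))$. Let $\theta\in(0,1)$ and use (9) with $n=2$, $z_i=i$, $\lambda_1=1$ and $\lambda_2=1/\theta$:

$$\sup_{0\le Z\le2}\int_0^2\big(v(Z>t)-\phi'(t)\,p(Z>t)\big)\,dt=\Pi(p)+\Pi(p/\theta).$$

A nearly optimal $Z$ therefore has level sets $\{Z>t'\}\subset\{Z>t\}$, with $t<1<t'$, that nearly maximize $\theta v-p$ and $v-p$ respectively. Weak limits give $p$-maximizers $Z_F\le Z_G$ of $F=\theta\tilde v$ and $G=\tilde v$. By Lemma 4.1(a), for all $A,B$ there is a transfer with

$$\tilde v(1_A+Z)+\theta\,\tilde v(1_B-Z)\ge v(B)+\theta\,v(A).\tag{10}$$

By the minimax theorem, one transfer works for all $\theta\in(0,1)$. Letting $\theta\downarrow0$ and $\theta\uparrow1$ gives (4).

**(c) implies (a).** Condition (4) implies (10) for all $\theta\in(0,1)$. Let $A$ and $B$ be $\eta$-optimal for $\theta v-p$ and $v-p$. A transfer preserves the total price, and $\max_{\mathcal Z}(\theta\tilde v-p)=\sup_{\mathcal F}(\theta v-p)$. So (10) yields

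$$\tilde v(1_A+Z)-p(A)-p(Z)\ge\Pi(p)-2\eta.$$

By the definition of $\tilde v$, there is an event $B'$ with

$$v(B')-p(B'\setminus A)\ge\tilde v(1_A+Z)-p(Z)-\eta.$$

Then $A\cup B'$ is $3\eta$-optimal for $v-p$. By induction we obtain:

(N) *For $\lambda_1>\dots>\lambda_m>0$ and $\eta>0$, there are $A_1\subset\dots\subset A_m$ such that $A_j$ is $\eta$-optimal for $v-\lambda_j\widehat P$.*

As in [24] and [25], we pass to a concave envelope. Let $\tilde\beta$ be the concave envelope of $\beta$. It is continuous and increases from $0$ to $1$. For any ranking $\pi$, put

$$\varphi=\tilde\beta'(\pi),\qquad dQ_0=\varphi\,d\widehat P.$$

For a payoff $X$ we have

$$v(U(X)>t)\le\tilde\beta(\widehat P[U(X)>t])=Q_0[U(f_X(\pi))>t].$$

Hence $u\le u_{Q_0}$.

Conversely, let $U$ be concave. Replacing $X$ by $\widehat E[f_X(\pi)\,|\,\varphi]$ preserves its price and does not decrease $E_{Q_0}[U(X)]$. This follows from the Hardy-Littlewood and Jensen inequalities, as in [21]. The new payoff is an increasing function of $\varphi$. By approximation, $u_{Q_0}(U,x)$ is therefore a supremum over payoffs of price less than $x$ of the form

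$$X=c_0+\sum_{j=1}^mc_j1_{\{\varphi>\lambda_j\}},\qquad c_j\ge0,\quad\lambda_j>0,\quad\widehat P[\varphi=\lambda_j]=0.$$

The number $s_j=\widehat P[\varphi>\lambda_j]$ is the unique maximizer of $\tilde\beta(s)-\lambda_js$, and the maximum is $\Pi(\lambda_j\widehat P)$. As $\eta\downarrow0$, the events in (N) thus satisfy

$$\widehat P[A_j]\to s_j,\qquad v(A_j)\to\tilde\beta(s_j)=Q_0[\varphi>\lambda_j].$$

So $X'=c_0+\sum_jc_j1_{A_j}$ is eventually affordable, and $I(U(X'))\to E_{Q_0}[U(X)]$. Hence $Q_0$ is a subjective prior.

**(c) implies (b).** Apply Lemma 4.2 to the functions $v/\lambda$ with rational $\lambda>0$, and normalize $p$. We obtain a dense set of markets in which, for $\lambda$ in a countable dense subset of $(0,\infty)$, all maximizing sequences of $v-\lambda\widehat P$ converge to a maximizer $A_\lambda$. By (N), these events are nested.

Construct $Q_0$ as above from a ranking with $A_\lambda=\{\pi<s_\lambda\}$. Since $s_\lambda$ maximizes $\tilde\beta(s)-\lambda s$,

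$$v(A_\lambda)=\tilde\beta(s_\lambda)=Q_0[A_\lambda],\qquad\{\varphi>\lambda\}\subset A_\lambda\subset\{\varphi\ge\lambda\}.$$

By monotone limits, $v=Q_0$ on all sets $\{\varphi>c\}$ and $\{\varphi\ge c\}$. This gives (b). □

### 4.3 Proof of Theorem 2.5 and Corollary 2.6

**(a) implies (d).**

*Step 1: reformulation for chains.* Let $p\in\mathcal M$, weights $\lambda_i>0$, a chain $\mathbf A$, an event $B$ and $\eta>0$ be given. We claim that there are a chain $\mathbf A'$ and an event $B'$, comparable with every $A_i'$, such that

$$\begin{aligned}\sum_i\lambda_ip(A_i')&\le\sum_i\lambda_ip(A_i)+\eta,&\quad I(Z_{\mathbf A'})&\ge I(Z_{\mathbf A})-\eta,\\ p(B')&\le p(B)+\eta,& v(B')&\ge v(B)-\eta.\end{aligned}\tag{11}$$

Put $\ell_i=\lambda_1+\dots+\lambda_i$ and

$$S_1=z_0+\sum_i(z_i-z_{i-1})1_{[\ell_i,\infty)},\qquad S_2=1_{[1,\infty)}.$$

Choose utility functions with $S_j\le U_j\le S_j(\cdot+\delta)$. Apply (a) in the market $p/p(\Omega)$, with $\varepsilon=\eta$ and with capitals that exceed the prices of $\sum_i\lambda_i1_{A_i}$ and $1_B$ by $\delta$. This gives comonotone payoffs $X_1,X_2$. For small $\delta$, the events $A_i'=\{X_1+\delta\ge\ell_i\}$ and $B'=\{X_2+\delta\ge1\}$ satisfy (11).

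*Step 2: changing one level set.* Fix $k$ and the events $A_i$ with $i\ne k$. Put $M=A_{k-1}\setminus A_{k+1}$. For an event $C$, let $\mathbf A(C)$ be the chain with $A_{k+1}\cup(C\cap M)$ in position $k$, and define

$$w_1(C)=I(Z_{\mathbf A(C)}),\qquad w_2(C)=v(A_{k+1}\cup(C\cap M)).$$

We choose prices that freeze the other level sets. Given $h\in\mathcal M$ and $\eta\in(0,1)$, let

$$N=\sum_{i>k}1_{A_i}-\sum_{i<k}1_{A_i^c},\qquad dp=\eta^{2N}dh,\qquad\lambda_i=\eta^{\operatorname{sign}(i-k)-2(i-k)}.$$

For $i\ne k$ we have $\lambda_ip\le\eta h$ on $A_i$ and $\lambda_ip\ge h/\eta$ off $A_i$. Moreover $\lambda_k=1$, and we have $p\le\eta h$ on $A_{k+1}$, $p=h$ on $M$, and $p\ge h/\eta$ off $A_{k-1}$.

For events $C,D$, apply Step 1 to $\mathbf A(C)$ and $B=A_{k+1}\cup(D\cap M)$. The events $C'=A_k'\cap M$ and $D'=B'\cap M$ are comparable. By the price bounds in (11), we have $Z_{\mathbf A'}\le Z_{\mathbf A(C')}$ and $B'\subset A_{k+1}\cup D'$ outside a set of $h$-measure $O(\eta)$. Using Assumption 2.1, we get as $\eta\downarrow0$

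$$\begin{aligned}h(C')&\le h(C)+o(1),&\quad w_1(C')&\ge w_1(C)-o(1),\\h(D')&\le h(D)+o(1),&w_2(D')&\ge w_2(D)-o(1).\end{aligned}\tag{12}$$

Consider nonempty sets $\mathcal K=\{\bar w_1\ge a\}$ and $\mathcal L=\{\bar w_2\ge b\}$. There are events $C_m$ with

$$w_1(C_m)\ge a-1/m,\qquad h(C_m)\le\min_{\mathcal K}h+1/m,$$

and corresponding events $D_m$ for $\mathcal L$. Apply (12) to them and pass to weak limits along a subsequence on which the direction of inclusion is fixed. We conclude:

(C) *Every $h\in\mathcal M$ attains its minima over $\mathcal K$ and $\mathcal L$ at comparable elements.*

By Lemma 4.1(b), we cannot have both $w_1(C)>w_1(D)$ and $w_2(C)<w_2(D)$.

Now let $C,D\subset M$ be distinct with $w_2(C)=w_2(D)$. By strict monotonicity, neither equals $M$. Enlarging $D$ slightly within $M$ and using continuity gives $w_1(C)\le w_1(D)$, and by symmetry equality holds. Thus $I(Z_{\mathbf A})$ does not change when one member of the chain is replaced by an event of the same capacity between its two neighbors.

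*Step 3: cumulative dominance.* Let $\mathbf A$ and $\mathbf B$ be chains with $v(A_i)=v(B_i)=a_i$, where $1>a_1>\dots>a_n>0$. Let $E_1,\dots,E_m$ be the non-null atoms of the finite algebra that they generate. Choose increasing families $E_j(r)\subset E_j$ with $P[E_j(r)]=rP[E_j]$, and put $E(s)=\bigcup_jE_j(s_j)$ for $s\in[0,1]^m$. The function $s\mapsto v(E(s))$ is continuous and strictly increasing in each coordinate.

Choose continuous increasing paths $\gamma_0,\gamma_1:[0,1]\to[0,1]^m$ from $\mathbf 0$ to $\mathbf 1$ that pass through the points representing $\mathbf A$ and $\mathbf B$. For $\theta,\delta\in[0,1]$, the path

$$r\longmapsto(1-\delta)\big((1-\theta)\gamma_0(r)+\theta\gamma_1(r)\big)+\delta r\mathbf 1$$

contains exactly one point $s^i(\theta,\delta)$ of capacity $a_i$. By compactness and uniqueness, this point depends continuously on $(\theta,\delta)$. Let $\Phi(\theta,\delta)$ be the value of $I$ at the payoff built from the chain $(E(s^i(\theta,\delta)))_i$.

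If $\delta>0$, then $s^i>s^{i+1}$ in every coordinate. For $\theta'$ near $\theta$, we can therefore replace the points $s^i(\theta,\delta)$ by $s^i(\theta',\delta)$ one at a time and always keep a chain. By Step 2, $\Phi(\cdot,\delta)$ is locally constant, hence constant. Letting $\delta\downarrow0$ gives $I(Z_{\mathbf A})=I(Z_{\mathbf B})$.

Let $\nu_Z$ be the law with $\nu_Z((t,\infty))=v(Z>t)$. We have shown that

$$I(Z)=J(\nu_Z)\tag{13}$$

for simple $Z$. Uniform approximation extends (13) to all $Z$. Since $J$ is increasing for stochastic dominance, $I$ satisfies cumulative dominance.

*Step 4: the exchange property.* Take $n=1$, $z_0=0$ and $z_1=1$ in Step 2, so that $w_1=w_2=v$. Given $v(A)\le v(B)$, let $\mathcal K=\{\bar v\ge v(A)\}$ and $\mathcal L=\{\bar v\ge v(B)\}$.

Since $\mathcal L\subset\mathcal K$, the comparable minimizers in (C) satisfy $h(Z_{\mathcal K})\le h(Z_{\mathcal L})$. As $h\approx P$, this forces $Z_{\mathcal K}\le Z_{\mathcal L}$. Now apply Lemma 4.1(a) to the functions that vanish on $\mathcal K$ and $\mathcal L$ and equal $-\infty$ elsewhere. The result is (5).

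**(d) implies (c).** For a market and $a\in(0,1)$, put $e(a)=\inf\{\widehat P[A]:v(A)\ge a\}$. This function is increasing. It is right-continuous, because any enlargement of an event strictly raises its capacity. If $e$ is continuous at $a$, then $\bar v(W)\ge a$ implies $\widehat E[W]\ge e(a)$.

Let $a<b$ be continuity points of $e$. Choose $A$ and $B$ with

$$v(A)=a,\quad\widehat P[A]<e(a)+\eta,\qquad v(B)>b,\quad\widehat P[B]<e(b)+\eta.$$

Let $Z$ be as in (5). The second inequality there gives $\widehat E[Z]\le e(b)-e(a)+\eta$. By the first, there is $B'$ with $v(B')\ge b$ and $\widehat P[B'\setminus A]\le\widehat E[Z]+\eta$. Hence $\widehat P[A\cup B']\le e(b)+3\eta$.

So nearly cheapest events for the two levels can be chosen nested. By right-continuity, this holds for all levels $a<b$.

For rational $a$, let $F_a$ be $0$ on $\{A:v(A)\ge a\}$ and $-\infty$ elsewhere. By Lemma 4.2, there is a dense set of markets in which the minimizing sequences for each rational level $a$ converge to a cheapest event $A_a$. These events are nested, so they have the form $\{\pi<e(a)\}$ for a ranking $\pi$.

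For any event $B$ and rational $a<v(B)$, we have $A_a\subset\{\pi<\widehat P[B]\}$. Therefore

$$v(\pi<\widehat P[B])\ge v(B).$$

Taking $B=\{Z>t\}$ and using cumulative dominance gives $I(f_Z(\pi))\ge I(Z)$.

**(c) implies (b).** Given $\widehat P$, take a market $\widehat P'$ as in (c) with $|\widehat P[A]-\widehat P'[A]|\le\delta$ for all $A$. Let $\pi'$ be its ranking and $f_Z'$ its rearrangement function. Let $\pi$ be the increasing function of $\pi'$ that is uniform under $\widehat P$.

The events $\{f_Z(\pi)>t\}$ and $\{f_Z'(\pi')>t\}$ are comparable, and their $\widehat P$-measures differ by at most $2\delta$. So $\widehat E|f_Z(\pi)-f_Z'(\pi')|\le4\delta/\varepsilon$ whenever $|Z|\le1/\varepsilon$. For small $\delta$, Assumption 2.1 gives (b).

**(b) implies (a).** Rearrange nearly optimal payoffs for both problems along the same ranking, and note that $U\circ f_X=f_{U(X)}$ a.e. □

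**Proof of Corollary 2.6:** The functional $J$ is continuous for weak convergence of laws supported in a fixed compact interval. So the maximum exists, by Helly's theorem and Fatou's lemma.

For an affordable $X$ we have $v(U(X)>t)\le\beta(\widehat P[U(X)>t])$. By (13), $I(U(X))$ is therefore at most the value of $f_X$ in the stated problem.

Conversely, let $\pi_m$ be the ranking in (b) for $\varepsilon=1/m$. Then $v(\pi_m<s)\to\beta(s)$ uniformly in $s$. By (13), $I(U(f(\pi_m)))$ converges to the value of $f$. For a ranking as in (c), we have $v(\pi<s)=\beta(s)$ exactly. □

### 4.4 Proof of Theorem 2.7

Fix $t$, put $\mathcal G=\mathcal F_t$, and let $\xi$ be uniform and independent of $\mathcal G$.

*Step 1: properties of $I_t$.* By strict monotonicity, (7) determines $I_t(Z)$ uniquely. It follows that $I_t$ fixes $\mathcal G$-measurable variables and commutes with pasting along events in $\mathcal G$.

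Testing (7) on the event where the asserted inequality fails shows that $I_t$ is increasing. The same test shows that $I_t(Z)<I_t(Z')$ a.s. if $Z\le Z'$ and $P[Z<Z'|\mathcal G]>0$ a.s. Passing to the limit in (7) shows that $I_t$ is continuous along bounded monotone sequences.

This yields the following intermediate value property, for which we follow Delbaen [5]. Let $Z_\zeta$ be a bounded family indexed by the $\mathcal G$-measurable $\zeta$ with values in $[c,d]$. Suppose that it is increasing in $\zeta$, commutes with pasting, and is a.s. continuous along monotone sequences. Then every $\mathcal G$-measurable $V$ between $I_t(Z_c)$ and $I_t(Z_d)$ equals $I_t(Z_\zeta)$ for some $\zeta$.

Indeed, let $\zeta$ be the essential supremum of the upward directed set $\{\zeta':I_t(Z_{\zeta'})\le V\}$. Then $I_t(Z_\zeta)\le V$. If this inequality were strict with positive probability, continuity from above would allow us to increase $\zeta$ on a non-null event.

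*Step 2: the sure-thing principle on $\mathcal G$.* Fix $G\in\mathcal G$ and write $I(Z,V)$ for $I(Z1_G+V1_{G^c})$. Let $Z,Z',V,V'$ be $\mathcal G$-measurable with values in a bounded interval $(a,b)$. Suppose that $I(Z,V)=I(Z',V)$.

For an event $E$ and a $\mathcal G$-measurable $\sigma$ with values in $[-1,1]$, put

$$W(E,\sigma)=(b+\sigma^+)1_E+(a-\sigma^-)1_{E^c}.$$

Applying Step 1 to the events $\{\xi<\zeta\}$, we find events $E,E'$ that coincide on $G^c$ and satisfy

$$I_t(W(E,0))=Z1_G+V1_{G^c},\qquad I_t(W(E',0))=Z'1_G+V1_{G^c}.$$

The two bets have the same value under $I$. By cumulative dominance and strict monotonicity, $v(E)=v(E')$.

If $\sigma$ vanishes on $G$, then $W(E,\sigma)$ and $W(E',\sigma)$ have the same upper level sets, except that $E$ is replaced by $E'$. So they also have the same value. By (7),

$$I(Z,V_\sigma)=I(Z',V_\sigma),\qquad\text{where }V_\sigma=I_t(W(E,\sigma)).$$

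Since $0<P[E|\mathcal G]<1$, Step 1 gives $\mathcal G$-measurable $V^-<V<V^+$ such that every $\mathcal G$-measurable variable between them agrees on $G^c$ with some $V_\sigma$.

Now consider the $\mathcal G$-measurable $\zeta$ with values in $[0,1]$ for which the indifference holds at $V+\zeta(V'-V)$. This set contains $0$ and is closed under increasing limits, so it has a maximal element. By the preceding argument, that element is $1$. Hence $I(Z,V')=I(Z',V')$. By continuity along line segments, the sign of $I(Z,V)-I(Z',V)$ does not depend on $V$.

*Step 3: the representation.* Savage's theorem [19] states that a preference over simple acts satisfying his postulates P1–P6 is represented by $E_R[g(\cdot)]$. Here $R$ is a unique finitely additive probability with convex range, and $g$ is unique up to positive affine transformations.

On the simple $\mathcal G$-measurable acts, P2 is Step 2. The postulates P1, P3 and P5 hold because $I$ is real-valued and strictly increasing. P4 holds because all bets are ranked by $v$. P6 follows from continuity and the absence of atoms. By uniqueness, the representations for different $t$ fit together to one $g$ and one $R$ on $\bigcup_t\mathcal F_t$.

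Choose $B$ with $R[B]=\varepsilon>0$. If $P[A]$ is small, then $v(A)<v(B)$, and so $R[A]<\varepsilon$. Thus $R$ extends to a probability measure $R\ll P$ on $\mathcal F$.

The function $g$ is strictly increasing. If $g(z+)>g(z)$, then for small $R[B]>0$ we would have $I(z+1_B)<I(z+\delta)$ for all $\delta>0$. Letting $\delta\downarrow0$ contradicts strict monotonicity. Left-continuity follows in the same way.

The asserted formula now extends from simple acts to $L^\infty$ by continuity, and strict monotonicity gives $R\approx P$. Finally, an expected utility functional satisfies Theorem 2.5(d), by Example 3.1 with $R$ in place of $P$. □
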